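\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,url}
\newcommand{\len}{\ell}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof and a Correction of the Summarizer Rate-Distortion Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Arda and Yener that a summarizer with expected distortion at most $D$ has rate at least $R_S(D)$. As printed, the theorem is false, and a source with four texts refutes it. It holds for all sources and distortion functions exactly when the set of summaries satisfies Kraft's inequality. We prove it for every such set by selecting one text at random and applying Jensen's inequality once. For all other summary sets, the same proof gives the bound with a correction term that is attained for every finite set. The proof needs no concentration estimate, no convexity of $R_S$, no independence between texts, and no limit.
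\end{abstract}

\section{Introduction}

A summary should be short and should stay faithful to its text. Arda and Yener \cite{AY} quantify the conflict between these aims with the summarizer rate-distortion function $R_S(D)$. Up to normalization, this is the conditional rate-distortion function of Gray \cite{Gray}, with the text length as side information. Their main result \cite[Theorem~1]{AY} asserts that a summarizer with rate $R$ and distortion at most $D$ satisfies $R\ge R_S(D)$.

Several other works study summarization through information theory. Reference \cite{Graves} proposes an earlier model, and reference \cite{Gong} measures empirical rate-distortion curves of language models. Reference \cite{AY2} adds a perception constraint to the framework of \cite{AY}; we have seen only its abstract and make no claim about its proofs. We know of no earlier simplification or correction of \cite[Theorem~1]{AY}.

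The argument in \cite{AY} reduces to conditionally independent summaries, controls their total length with Chebyshev's inequality and a third moment, and counts the typical outputs. It then uses the chain rule, two convexity lemmas, block doubling, and two limits. The counting step treats a tuple of summaries as one string. However, the boundaries between summaries also carry information, and this makes the theorem false in its stated generality.

The tools for repairing it are classical. Our Jensen step is the one in the converse to Shannon's lossless coding theorem \cite[Theorem~5.3.1]{CT}, and our random index is the usual time-sharing variable \cite{EGK}. References \cite{LC,AO} bound how far codes that are not uniquely decodable can fall below the entropy, and references \cite{KPV,Merhav} treat such codes in lossy compression. Our logarithmic correction is an instance of the same effect. The simplification comes from the order of the steps. A compressor emits one codeword for a whole block, so the usual converse bounds a block entropy and then splits it using the chain rule and convexity. A summarizer emits a separate string for each text, so one can pass to a single text at the start, and nothing has to be split.

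In this work, we first give the counterexample, which rules out any proof of the unrestricted statement. We then prove a bound for all summarizers that yields $R\ge R_S(D)$, with no loss and at every blocklength, under Kraft's inequality. Finally, we show that no weaker condition on the summary set suffices, and that this condition is equivalent to the counting estimate on which \cite{AY} relies.

\section{Problem Setup}

We use the model of \cite{AY}. The alphabet $\mathcal A$ has $q\ge2$ letters, and logarithms are to base $q$. Texts and summaries belong to sets $\mathcal T,\mathcal S\subseteq\mathcal A^*$ of finite strings. The length of a string $s$ is $\len(s)$, and the length of a tuple is $\len(s^n)=\sum_i\len(s_i)$. The texts $T_1,\dots,T_n$ are independent copies of $T\sim p_T$. We write $L=\len(T)$ and $L_i=\len(T_i)$, and assume only that $\bar L=\E[L]$ is positive and finite. A distortion function is a map $d:\mathcal T\times\mathcal S\to[0,\infty)$, extended to tuples by $d(t^n,s^n)=\frac1n\sum_i d(t_i,s_i)$.

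\begin{definition}
A \emph{summarizer} is a kernel $p_{S^n|T^n}$ from $\mathcal T^n$ to $\mathcal S^n$ with $\len(S_i)\le L_i$ almost surely for each $i$. It \emph{achieves} $(D,R)$ if $\E[d(T^n,S^n)]\le D$ and, almost surely,
\begin{equation}\label{eq:rate}
\E[\len(S^n)\mid\len(T^n)]\le R\,\len(T^n).
\end{equation}
\end{definition}

\begin{definition}
The \emph{Kraft sum} of a set $\mathcal F$ of strings, or of tuples of strings, is
\begin{equation}
K(\mathcal F)=\sum_{s\in\mathcal F}q^{-\len(s)}.
\end{equation}
We put $K_l=K(\{s\in\mathcal S:\len(s)\le l\})$. \emph{Kraft's inequality} is the condition $K(\mathcal S)\le1$.
\end{definition}

The strings of any one length contribute at most $1$ to a Kraft sum, so $K_l\le l+1$. The next example has $K(\mathcal S)=3/2$.

\begin{example}\label{ex:main}
Let $q=2$, let $T$ be uniform on $\{\mathtt{00},\mathtt{01},\mathtt{10},\mathtt{11}\}$, and let $\mathcal S=\{\mathtt0,\mathtt1,\mathtt{10},\mathtt{11}\}$. Set $d(t,s)=0$ if $t$ and $s$ represent the same integer in binary, and $d(t,s)=1$ otherwise. Summarize each text by deleting its first letter if that letter is $\mathtt0$. The distortion is zero, each text has length $2$, and the mean summary length is $3/2$. Hence, for every $n$, this summarizer achieves $(0,3/4)$.
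\end{example}

\section{A Lower Bound for Summarizers}

In this section, we recall the definition of $R_S(D)$, evaluate it on the example, and prove the corrected bound.

\begin{definition}[\cite{AY}]
The summarizer rate-distortion function is
\begin{equation}\label{eq:RS}
R_S(D)=\frac1{\bar L}\;\inf_{p_{S|T}:\ \E[d(T,S)]\le D} I(T;S\mid L).
\end{equation}
\end{definition}

We write an infimum because we never need a minimizer. In this notation, \cite[Theorem~1]{AY} is the implication
\begin{equation}\label{eq:claim}
\text{a summarizer achieves }(D,R)\ \Longrightarrow\ R\ge R_S(D).
\end{equation}

\emph{Example~\ref{ex:main} (continued):}
Under any kernel with zero distortion, $S$ determines $T$. Since $L=2$ is constant,
\begin{equation}
R_S(0)=\tfrac12H(T)=1>\tfrac34 .
\end{equation}
Thus \eqref{eq:claim} fails at every blocklength.

The faulty step is in \cite[Appendix~A, (43)--(45)]{AY}, where the number of outputs $s^n$ with $\len(s^n)\le m$ is bounded by $q^{m+1}$, for $m=R\sum_i l_i+\epsilon n$. In the example there are $4^n$ possible outputs. By symmetry, at least half of them have length at most $3n/2$. This exceeds $2^{3n/2+\epsilon n+1}$ when $\epsilon<1/2$ and $n$ is large. The estimate misses the fact that distinct tuples, such as $(\mathtt1,\mathtt{10})$ and $(\mathtt{11},\mathtt0)$, can have the same concatenation.

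\smallskip
We now give the main theorem and its complete proof.

\begin{theorem}\label{thm:main}
If a summarizer achieves $(D,R)$, then
\begin{equation}\label{eq:main}
R\ \ge\ R_S(D)-\frac{\E[\log K_L]}{\bar L}.
\end{equation}
In particular, if $K(\mathcal S)\le1$, then $R\ge R_S(D)$.
\end{theorem}

\begin{IEEEproof}
Draw $J$ uniformly from $\{1,\dots,n\}$, independently of $(T^n,S^n)$, and put $(T,S,L)=(T_J,S_J,L_J)$. Then $T\sim p_T$, $\len(S)\le L$, and $\E[d(T,S)]\le D$. Taking expectations in \eqref{eq:rate} gives $\E[\len(S)]\le R\bar L$.

Fix a length $l$ of positive probability. Summing over the finitely many $s$ with $p(s|l)>0$, Jensen's inequality gives
\begin{multline}\label{eq:jensen}
H(S\mid L=l)-\E[\len(S)\mid L=l]\\
=\sum_s p(s|l)\log\frac{q^{-\len(s)}}{p(s|l)}\le\log K_l .
\end{multline}
We may average this over $l$, because $q^{-L}\le K_L\le L+1$ almost surely and so $\log K_L$ is integrable. As $p_{S|T}$ is feasible in \eqref{eq:RS},
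\begin{align}
\bar L R_S(D)&\le I(T;S\mid L)\le H(S\mid L)\notag\\
&\le R\bar L+\E[\log K_L].
\end{align}
If $K(\mathcal S)\le1$, the last term is at most zero.
\end{IEEEproof}

\begin{remark}
The proof uses \eqref{eq:rate} only in expectation. It also allows arbitrary dependence among the texts, provided that each has law $p_T$.
\end{remark}

\begin{remark}
Since $K_l\le l+1$ and the logarithm is concave, \eqref{eq:main} gives, for every summary set,
\begin{equation}\label{eq:universal}
R\ \ge\ R_S(D)-\frac{\log(\bar L+1)}{\bar L}.
\end{equation}
The correction is small for long texts. With the values $\bar L=965$ and $q\approx30{,}000$ reported for CNN/DailyMail in \cite{AY}, it is about $7\times10^{-4}$. This statement concerns \eqref{eq:RS} itself, and not the Gaussian approximation used in the experiments of \cite{AY}.
\end{remark}

\section{Characterizing When $R\ge R_S(D)$}

In this section, we show that both parts of Theorem~\ref{thm:main} are sharp. None of this material is needed for its proof.

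\begin{lemma}\label{lem:sharp}
Let $\mathcal F\subseteq\mathcal S$ be finite and nonempty. Let $l\ge1$ be an integer with $q^l\ge|\mathcal F|$ and $l\ge\len(s)$ for all $s\in\mathcal F$. There are a source of texts of length $l$ and a distortion function such that, for every $n$, some summarizer achieves $(0,R)$ with
\begin{equation}
R=R_S(0)-\frac{\log K(\mathcal F)}{l}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose distinct texts $t_s\in\mathcal A^l$ for $s\in\mathcal F$, and set $p_T(t_s)=q^{-\len(s)}/K(\mathcal F)$. For $s'\in\mathcal S$, let $d(t_s,s')$ be $0$ if $s'=s$ and $1$ otherwise. Put $\mu=\sum_{s\in\mathcal F}p_T(t_s)\len(s)$. Applying $t_s\mapsto s$ to each text achieves $(0,\mu/l)$. This map is also the only kernel with zero distortion, so
$lR_S(0)=H(T)=\mu+\log K(\mathcal F)$.
\end{IEEEproof}

\begin{remark}
Taking $\mathcal F=\mathcal S$ gives equality in \eqref{eq:main} for every finite nonempty summary set. If $\mathcal S$ consists of all strings of lengths $0,\dots,l-1$, then $|\mathcal S|\le q^l$ and $K(\mathcal S)=l$. The rate then falls below $R_S(0)$ by $(\log\bar L)/\bar L$, so \eqref{eq:universal} is asymptotically sharp, including its constant.
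\end{remark}

\begin{theorem}\label{thm:equiv}
For a summary set $\mathcal S$, the following are equivalent.
\begin{enumerate}
\item[(a)] $K(\mathcal S)\le1$.
\item[(b)] Implication \eqref{eq:claim} holds for every source, distortion function, and blocklength.
\item[(c)] For all integers $k\ge1$ and $m\ge0$, at most $q^{m+1}$ tuples in $\mathcal S^k$ have length at most $m$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:main} shows that (a) implies (b). If (a) fails, some finite $\mathcal F\subseteq\mathcal S$ has $K(\mathcal F)>1$, and Lemma~\ref{lem:sharp} with $l$ large refutes (b). Its source has constant length, so it meets the moment assumption of \cite{AY}.

Each tuple counted in (c) contributes at least $q^{-m}$ to $K(\mathcal S^k)=K(\mathcal S)^k$, so (a) implies (c). For the converse, we follow Karush's proof \cite{Karush} of McMillan's inequality \cite{McMillan}. By (c),
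\begin{equation}\label{eq:karush}
(K_l)^k\le\sum_{m=0}^{kl}q^{m+1}q^{-m}=q(kl+1).
\end{equation}
Taking $k$th roots and letting $k\to\infty$ gives $K_l\le1$ for every $l$, which is (a).
\end{IEEEproof}

Condition (c) is the counting estimate of \cite{AY}, stated as a property of $\mathcal S$. It holds whenever $\mathcal S$ is uniquely decodable, because concatenation is then injective and there are fewer than $q^{m+1}$ strings of length at most $m$. This covers all prefix-free sets, including the set $\{\mathtt0,\mathtt{10},\mathtt{110},\mathtt{111}\}$ of \cite[Example~1]{AY}. It also covers summaries that end in a reserved letter of $\mathcal A$, provided that this letter occurs nowhere else in a summary and counts toward its length.

One could instead assume the counting estimate only for the outputs of one summarizer and its repetitions. The Appendix shows that $R\ge R_S(D)$ holds in that case too.

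\section{Conclusion}

We have shown that the bound $R\ge R_S(D)$ of \cite{AY} holds for all sources and distortion functions precisely when the summaries satisfy Kraft's inequality, and that it then follows from one application of Jensen's inequality to a randomly selected text. Without that condition, the rate can fall below $R_S(D)$, but by no more than $\log(\bar L+1)/\bar L$.

\appendix[The Bound for a Particular Summarizer]

Fix a summarizer. For each $l^n$ of positive probability, let $\mathcal C(l^n)\subseteq\mathcal S^n$ be the support of $S^n$ given $L^n=l^n$. This set is finite.

\begin{theorem}
If the summarizer achieves $(D,R)$, then
\begin{equation}\label{eq:block}
R\ge R_S(D)-\frac{\E[\log K(\mathcal C(L^n))]}{n\bar L}.
\end{equation}
In particular, $R\ge R_S(D)$ if condition (c) of Theorem~\ref{thm:equiv} holds with each $\mathcal C(l^n)$ in place of $\mathcal S$.
\end{theorem}

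\begin{IEEEproof}
Take $(T,S,L)=(T_J,S_J,L_J)$ as before. Independence of the texts gives $H(T^n|L^n)=nH(T|L)\le n\bar L<\infty$. Subadditivity and the fact that conditioning cannot increase entropy give
\begin{align}
H(T^n\mid S^n,L^n)&\le\sum_{i=1}^nH(T_i\mid S_i,L_i)\notag\\
&=nH(T\mid S,L,J)\notag\\
&\le nH(T\mid S,L).
\end{align}
Subtracting, and then applying the calculation \eqref{eq:jensen} to $S^n$ given $L^n=l^n$, we obtain
\begin{align}
n\bar LR_S(D)&\le nI(T;S\mid L)\le I(T^n;S^n\mid L^n)\notag\\
&\le H(S^n\mid L^n)\notag\\
&\le nR\bar L+\E[\log K(\mathcal C(L^n))].
\end{align}
The expectation is finite because $\prod_iq^{-l_i}\le K(\mathcal C(l^n))\le\prod_i(l_i+1)$. This proves \eqref{eq:block}. Under the counting condition, the calculation \eqref{eq:karush} gives $K(\mathcal C(l^n))^k\le q(k\sum_il_i+1)$ for all $k$, and hence $K(\mathcal C(l^n))\le1$.
\end{IEEEproof}

\end{document}
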